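# A NOTE ON THE RISK OF MINIMUM DISTANCE COPULA DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the $L_1$ risk bound of Biau and Wegkamp for the minimum distance estimate of a bivariate copula density. Hoeffding's inequality and Sauer's lemma replace the theorems of Dudley and Massart, and the Vapnik-Chervonenkis assumption on boundary tubes is no longer needed. The boundary term has coefficient 4. The coefficient 1 in the original statement is a slip, and an example shows that 4 cannot be lowered.

## 1. Introduction

A random pair $(X,Y)$ with *continuous* marginal distribution functions $F$ and $G$ has exactly one *copula* $C$, namely the distribution function of $(F(X),G(Y))$, and

$$\mathbb P\{X\le x,\,Y\le y\}=C\big(F(x),G(y)\big)$$

[Sklar (1959)]. When $C$ has a density $c$, one would like to select from a given model a density that is nearly closest to $c$ in $L_1$, without knowing $F$ or $G$.

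Biau and Wegkamp (2005) achieve this by applying the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) to the ranks. Their proof, the only one known to us, compares the ranks with an independent sample and confines the difference to tubes around the boundaries of certain sets. It rests on two substantial theorems. One is the sharp Dvoretzky-Kiefer-Wolfowitz inequality of Massart (1990). The other is the maximal inequality of Dudley (1978) for Vapnik-Chervonenkis (VC) classes, whose usual proof combines symmetrization, a bound on covering numbers and the entropy integral. Dudley's inequality is applied both to the sets and to their tubes, so a second VC assumption is required. Clémençon et al. (2023) use a related framing argument for rank-based angular measures. For limit theory of the empirical copula process indexed by functions, see van der Vaart and Wellner (2007) and Radulović, Wegkamp, and Zhao (2017).

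Our aim is to do without both theorems and without the second VC assumption. The normalized ranks lie on a fixed grid of $n^2$ points, so only polynomially many sets matter. A plain union bound over these sets loses a factor $\sqrt{\log n}$. However, the tubes have width $\sqrt{\log(2n)/n}$, and only part of this width is needed to accommodate the ranks. The unused part absorbs fluctuations of the sample, and the two logarithms cancel.

The oracle inequality and the tubes come from the works just cited. Comparing the discrepancy of a planar set with its perimeter is an idea from matching theory [Leighton and Shor (1989)], and second moment estimates on nested partitions go back to Dudley (1969). We combine these with the standard exponential moment bound for a penalized finite maximum [see, e.g., Liang, Rakhlin, and Sridharan (2015)].

One correction is needed. Theorem 4.1 of Biau and Wegkamp, in the version dated December 7, 2004, displays the boundary term $\|c\|_\infty\phi_n$. Their Lemma 2.1 and Theorem 3.1, from which it is deduced, give $4\|c\|_\infty\phi_n$. We prove the theorem with the factor 4 and show that it is false with any smaller one.

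Section 2 recalls the estimate and its oracle inequality. Section 3 contains the new argument. The risk bound and the example are in Section 4.

## 2. Minimum distance estimation from the ranks

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with empirical marginal distribution functions $\mathbb F_n$ and $\mathbb G_n$. Set

$$Z_i=\big(F(X_i),G(Y_i)\big),\qquad \widehat Z_i=\big(\mathbb F_n(X_i),\mathbb G_n(Y_i)\big).$$

We use the same letter for a distribution function and its measure. The $Z_i$ are independent with law $C$, and $\mu_n$ denotes their empirical measure. The *empirical copula* $\mathbb C_n$ is the empirical measure of the $\widehat Z_i$. It is carried by the grid

$$\Gamma_n=\{1/n,2/n,\dots,1\}^2 .$$

[The definition through empirical quantile functions, read literally, shifts the atoms by $(-1/n,-1/n)$. All arguments below apply to that version too.]

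Assume that $C$ has a density $c$ with respect to the Lebesgue measure $\lambda$ on $[0,1]^2$, and let $\{c_\alpha:\alpha\in\Xi\}$ be a family of copula densities. Its *Yatracos class* and the associated criterion are

$$\mathcal A=\big\{\{c_\alpha>c_{\alpha'}\}:\alpha,\alpha'\in\Xi\big\},\qquad \Delta_\alpha=\sup_{A\in\mathcal A}\Big|\int_A c_\alpha-\mathbb C_n(A)\Big| .$$

A *minimum distance estimate* is a measurable choice $\widehat c_n=c_{\widehat\alpha}$ such that

$$\Delta_{\widehat\alpha}<\inf_{\alpha\in\Xi}\Delta_\alpha+\frac1n . \tag{1}$$

Its error is governed by

$$D_n=\sup_{A\in\mathcal A}|\mathbb C_n(A)-C(A)| ,$$

through the following argument of Devroye and Lugosi (2001, Theorem 6.4).

**Lemma 2.1.** *For every $n$,*

$$\int|\widehat c_n-c|\le 3\inf_{\alpha\in\Xi}\int|c_\alpha-c|+4D_n+\frac2n .$$

*Proof.* Any two densities $f,g$ satisfy $\int|f-g|=2\int_{\{f>g\}}(f-g)=2\sup_B|\int_B(f-g)|$, where $B$ ranges over the Borel sets. Since $\{\widehat c_n>c_\alpha\}\in\mathcal A$, it follows that, for each $\alpha$,

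$$\int|\widehat c_n-c_\alpha|\le 2(\Delta_{\widehat\alpha}+\Delta_\alpha)\le 4\Delta_\alpha+\frac2n\le 2\int|c_\alpha-c|+4D_n+\frac2n .$$

Add $\int|c_\alpha-c|$ and take the infimum over $\alpha$. □

## 3. A maximal inequality for the empirical copula process

Let $d$ be the Euclidean distance, with $d(z,\emptyset)=\infty$. Complements are taken in $[0,1]^2$. The *tube* of width $\delta$ around the boundary of $A$ is

$$A_\delta=\{z\in[0,1]^2: d(z,A)\le\delta\ \text{ and }\ d(z,A^c)\le\delta\},$$

so that $A$ and $A^c$ have the same tubes. Put

$$\delta_n=\sqrt{\log(2n)/n},\qquad \psi_n=\sup_{A\in\mathcal A}\lambda(A_{\delta_n}).$$

The *trace* of $A$ on a set $S$ is $A\cap S$. The *VC-dimension* of a class is the largest size of a finite set all of whose subsets are traces of members of the class. Biau and Wegkamp work under four conditions:

- (C.1) $F$ and $G$ are continuous, and $C$ has a bounded density $c$.
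- (C.2) $\mathcal A$ has finite VC-dimension $V_{\mathcal A}$.
- (C.3) Each tube $A_{\delta_n}$, $A\in\mathcal A$, lies in a set $\overline A_{\delta_n}$, and these sets form a class $\overline{\mathcal A}$ of finite VC-dimension $V_{\overline{\mathcal A}}$ not depending on $n$.
- (C.4) $\sup_{A\in\mathcal A}\lambda(\overline A_{\delta_n})\le\phi_n$ for some sequence $\phi_n\downarrow0$.

The last two imply $\psi_n\le\phi_n$. The following result therefore contains their Theorem 3.1.

**Theorem 3.1.** *If (C.1) and (C.2) hold, then, for every $n$,*

$$\mathbb E D_n\le K\sqrt{\frac{V_{\mathcal A}}n}+\|c\|_\infty\,\psi_n ,$$

*where $K$ is a universal constant.*

*Proof.* We take two classical facts for granted.

- *Hoeffding (1963).* If $S$ is binomial with $n$ trials and $t>0$, then each of the events $\{S\ge\mathbb ES+nt\}$ and $\{S\le\mathbb ES-nt\}$ has probability at most $e^{-2nt^2}$.
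- *Sauer (1972).* A class of VC-dimension $V$ has at most $\sum_{i\le V}\binom ki\le(k+1)^V$ traces on a set of $k$ points.

Write $M=\|c\|_\infty\ge1$, $\nu_n=\mu_n-C$, and $\nu_n(f)=\int f\,\mathrm d\nu_n$. We need three lemmas. The first shows that few of the $\widehat Z_i$ are far from the corresponding $Z_i$.

**Lemma 3.2.** *For $t>0$, the expected proportion of indices $i$ with $|\mathbb F_n(X_i)-F(X_i)|>t$ is at most $2e^{-2nt^2}$. The same holds for the second coordinate.*

*Proof.* The variables $U_i=F(X_i)$ are independent and uniform. Almost surely, $\mathbb F_n(X_i)=k/n$ when $U_i$ is the $k$-th order statistic $U_{(k)}$. If $U_{(k)}>k/n+t$, then $[0,k/n+t]$ contains fewer than $k$ of the $U_i$, against a mean of $k+nt$. If $U_{(k)}<k/n-t$, then $[0,k/n-t]$ contains at least $k$ of them, against a mean of $k-nt$. Apply Hoeffding's inequality and average over $k$. □

For $j\ge0$, cut $[0,1]$ into the intervals $[0,2^{-j}],(2^{-j},2\cdot2^{-j}],\dots,(1-2^{-j},1]$, and let $\mathcal P_j$ be the partition of $[0,1]^2$ into their $4^j$ products. Denote by $f_j$ the function equal, on each square of $\mathcal P_j$, to the $\lambda$-average of $f$ over that square. The norm $\|\cdot\|_2$ is that of $L_2(\lambda)$.

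Fix $m\ge1$ and call the squares of $\mathcal P_m$ *cells*. If $B$ is a union of cells, let $\partial B$ be the union of the cells outside $B$ that share a side with a cell of $B$. The second lemma is a discrete Poincaré inequality.

**Lemma 3.3.** *If $B$ is a union of cells and $f=\mathbf 1_B$, then*

$$\|f-f_j\|_2^2\le2^{m-j}\lambda(\partial B),\qquad 0\le j\le m .$$

*Proof.* Let $Q\in\mathcal P_j$, and let $(u,v)$ and $(u',v')$ be independent and uniform on $Q$. If $f$ takes different values at these points, the path $(u,v)\to(u',v)\to(u',v')$ meets one of the $4^m\lambda(Q\cap\partial B)$ cells of $Q\cap\partial B$. A given cell can be met only if $v$ falls in its row or $u'$ in its column, which has probability at most $2\cdot2^{j-m}$. Hence

$$\int_Q(f-f_j)^2=\frac{4^{-j}}2\,\mathbb P\{f(u,v)\ne f(u',v')\}\le2^{m-j}\lambda(Q\cap\partial B).$$

Sum over $Q$. □

**Lemma 3.4.** *Let $N\ge3$, and let $\mathcal B$ be a fixed nonempty family of at most $N$ unions of cells. Then*

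$$\mathbb E\max_{B\in\mathcal B}\big\{\nu_n(B)-M\lambda(\partial B)\big\}\le26\,\frac{2^m\sqrt{\log N}}n .$$

*Proof.* Let $J$ be the smaller of $m$ and $\lceil\log_2\sqrt{\log N}\,\rceil$. For $B\in\mathcal B$, write $f=\mathbf 1_B$ and $s=\lambda(\partial B)$, and split

$$\nu_n(B)-Ms=\Big[\nu_n(f_J)-\frac{Ms}2\Big]+\Big[\nu_n(f-f_J)-\frac{Ms}2\Big]. \tag{2}$$

*The first term.* Let $W_j=\big(\sum_{Q\in\mathcal P_j}\nu_n(Q)^2\big)^{1/2}$ and $W=\sum_{j=1}^J2^{j/2}W_j$. These variables do not depend on $B$. Since $\mathbb EW_j^2\le\sum_QC(Q)/n=1/n$, the triangle inequality in $L_2$ gives

$$\mathbb EW^2\le\frac1n\Big(\sum_{j=1}^J2^{j/2}\Big)^2\le\frac{12\cdot2^J}n\le\frac{24\sqrt{\log N}}n .$$

The function $f_j-f_{j-1}$ is the orthogonal projection of $f-f_{j-1}$ onto the functions constant on the squares of $\mathcal P_j$. By Lemma 3.3, its squared norm is at most $2^{m-j+1}s$. As $\nu_n(f_0)=0$, the Cauchy-Schwarz inequality yields

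$$\nu_n(f_J)\le\sum_{j=1}^J2^j\|f_j-f_{j-1}\|_2\,W_j\le\sqrt{2^{m+1}s}\;W\le\frac s2+2^mW^2 .$$

Thus the first term in (2) is at most $2^mW^2$ for all $B$, and its expected maximum is at most $24\cdot2^m\sqrt{\log N}/n$.

*The second term.* Call it $\xi_B$. If $J=m$, then $f=f_J$ and $\xi_B\le0$. Otherwise $2^J\ge\sqrt{\log N}$. Put $g=f-f_J$ and $t=2^{J-m-1}$. Then $|tg|\le1$, and Lemma 3.3 gives $\mathbb Eg(Z_1)^2\le M\|g\|_2^2\le Ms/(2t)$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and the independence of the $Z_i$, we get

$$\mathbb Ee^{nt\xi_B}\le\exp\big(nt^2\,\mathbb Eg(Z_1)^2-ntMs/2\big)\le1 .$$

By Jensen's inequality,

$$\mathbb E\max_{B\in\mathcal B}\xi_B\le\frac1{nt}\log\sum_{B\in\mathcal B}\mathbb Ee^{nt\xi_B}\le\frac{\log N}{nt}\le2\,\frac{2^m\sqrt{\log N}}n .$$

Adding the two bounds proves the lemma. □

We return to the theorem, and write $V=V_{\mathcal A}$ and $\delta=\delta_n$. If $V=0$, then $\mathcal A=\{\emptyset\}$ and $D_n=0$, so assume $V\ge1$.

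The variable $D_n$ is the supremum of $\mathbb C_n(A)-C(A)$ over the members of $\mathcal A$ and their complements. By Sauer's lemma, these sets have at most

$$2(n^2+1)^V\le(2n)^{2V}=:N$$

traces on $\Gamma_n$, and $\mathbb C_n(A)$ depends on the trace only. Among the sets with a given trace, keep one whose $C$-measure is within $1/n$ of the infimum. This gives a nonrandom family $\mathcal A_0$ of at most $N$ sets with

$$D_n\le\max_{A\in\mathcal A_0}\{\mathbb C_n(A)-C(A)\}+\frac1n . \tag{3}$$

Choose $m$ with $\delta/16<2^{-m}\le\delta/8$. For $A\in\mathcal A_0$, let $B\supset A$ be the union of the cells containing a point $z$ with $d(z,A)\le\delta/\sqrt2$. Let $\mathcal B$ be the family of these sets. If $R_n$ is the proportion of indices with $d(Z_i,\widehat Z_i)>\delta/\sqrt2$, then

$$\mathbb C_n(A)\le\mu_n(B)+R_n , \tag{4}$$

and Lemma 3.2 with $t=\delta/2$ gives $\mathbb ER_n\le4/\sqrt{2n}$.

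Two cells sharing a side form a set of diameter at most $\sqrt5\,\delta/8$, and $1/\sqrt2+\sqrt5/8<1$. Every point of $B\cup\partial B$ is therefore within $\delta$ of $A$. Consequently $B\setminus A$ and $\partial B$ are *disjoint* subsets of the tube $A_\delta$, so that

$$C(B)+M\lambda(\partial B)\le C(A)+M\psi_n . \tag{5}$$

Together, (3), (4) and (5) give

$$D_n\le\max_{B\in\mathcal B}\big\{\nu_n(B)-M\lambda(\partial B)\big\}+M\psi_n+R_n+\frac1n .$$

Finally, $2^m<16/\delta$ and $\sqrt{\log N}=\delta\sqrt{2Vn}$, so $\delta$ cancels in the bound of Lemma 3.4:

$$\mathbb ED_n\le416\sqrt{\frac{2V}n}+M\psi_n+\frac4{\sqrt{2n}}+\frac1n .$$

This proves Theorem 3.1 with $K=600$. □

## 4. Main result

The risk bound follows by taking expectations in the oracle inequality.

**Theorem 4.1.** *Let $\widehat c_n$ satisfy (1). If (C.1) and (C.2) hold, then, for every $n$,*

$$\mathbb E\Big\{\int|\widehat c_n-c|\Big\}\le3\inf_{\alpha\in\Xi}\int|c_\alpha-c|+K_1\sqrt{\frac{V_{\mathcal A}}n}+4\|c\|_\infty\,\psi_n ,$$

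*where $K_1$ is a universal constant. In particular, under (C.1)–(C.4),*

$$\mathbb E\Big\{\int|\widehat c_n-c|\Big\}\le3\inf_{\alpha\in\Xi}\int|c_\alpha-c|+K_1\,\frac{\sqrt{V_{\mathcal A}}+\sqrt{V_{\overline{\mathcal A}}}}{\sqrt n}+4\|c\|_\infty\,\phi_n . \tag{6}$$

*Proof.* If $V_{\mathcal A}\ge1$, combine Lemma 2.1 with Theorem 3.1 and take $K_1=4K+2$. If $V_{\mathcal A}=0$, all candidates coincide and the error equals the infimum. □

**Remark.** Lemma 3.4 is specific to the plane. Biau and Wegkamp also indicate an extension to dimension $p\ge2$, under (C.1)–(C.4) with $\delta_n=\sqrt{p\log(np)/(2n)}$. For that extension we still need Dudley's inequality: $\mathbb E\sup_A|\nu_n(A)|\le K'\sqrt{V/n}$ for a suitably measurable class of VC-dimension $V$, with $K'$ universal. Massart's theorem remains unnecessary, and their argument shortens as follows. By Lemma 3.2 with $t=\delta_n/\sqrt p$, the proportion $R_n'$ of indices with $d(Z_i,\widehat Z_i)>\delta_n$ has mean at most $2/n$. For any other index, $\mathbf 1_A(Z_i)\ne\mathbf 1_A(\widehat Z_i)$ forces $Z_i\in A_{\delta_n}$. Hence

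$$|\mathbb C_n(A)-C(A)|\le|\nu_n(A)|+|\nu_n(\overline A_{\delta_n})|+\|c\|_\infty\phi_n+R_n' ,$$

and Dudley's inequality and Lemma 2.1 give (6) in dimension $p$.

We close by showing that the coefficient 4 in (6) cannot be lowered, whatever the universal constant $K_1$.

**Example.** Let $n\ge8$ be even, let $\eta=1/2+1/n$, and let $I$ be the set of real numbers within $1/(2n)$ of an integer. In $[0,1]^2$, define

$$T=\big\{(u,v):u\le\eta,\ n(v-u)\in I\big\}\cup\Big\{(u,v):u>\eta,\ v-\frac u{1-\eta}\in I\Big\}.$$

Each vertical section of $T$ has length $1/n$. Since $n\eta$ is an integer, each horizontal section has length $\eta/n+(1-\eta)/n=1/n$. Thus $c_1=n\mathbf 1_T$ is a copula density. Take the model $\{c_0,c_1\}$ with $c_0\equiv1$, and let the true density be $c=c_0$. Then $\mathcal A=\{\emptyset,T,T^c\}$.

All grid points with $u\le\eta$ belong to $T$, so $\mathbb C_n(T)\ge\eta$ almost surely. It follows that

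$$\Delta_0=\mathbb C_n(T)-\frac1n\ge\frac12,\qquad\Delta_1=1-\mathbb C_n(T)\le\frac12-\frac1n .$$

Rule (1) must select $c_1$, and $\int|\widehat c_n-c|=2-2/n$ almost surely.

Use the tubes themselves in (C.3), so that $V_{\mathcal A}=V_{\overline{\mathcal A}}=1$. The boundary of $T$ is a null set, so for this model (C.4) holds with $\phi_k=\lambda(T_{\delta_k})\downarrow0$ as $k\to\infty$. The map $(u,v)\mapsto v-u/(1-\eta)$ is 3-Lipschitz. At a point of $T_{\delta_n}$, therefore, either $u\le\eta+\delta_n$ or the value of this map is within $1/(2n)+3\delta_n$ of an integer. This gives $\phi_n\le1/2+2/n+7\delta_n$.

If (6) held with a constant $\gamma\ge0$ in place of 4, we would have

$$2-\frac2n\le\frac{2K_1}{\sqrt n}+\gamma\Big(\frac12+\frac2n+7\delta_n\Big)$$

for all even $n\ge8$. Letting $n\to\infty$ gives $\gamma\ge4$.
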